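\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[tworuled,linesnumbered,noline,noend]{algorithm2e}
\usepackage{amsmath,amsthm,amssymb,float}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\alg}{\mathrm{ALG}}
\newcommand{\be}{\mathbb{E}}
\newcommand{\bp}{\mathbb{P}}
\newcommand{\bo}{\mathbf{1}}

\begin{document}
\title{\textbf{Prophet Trading without Uniform Arrivals}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In prophet trading, a trader buys from sellers and resells to buyers at i.i.d.\ prices. Its expected gain from trade is compared with that of a prophet who foresees both the prices and the arrival order. Chen, Hu, Wang and Ye proved the optimal competitive ratio of $2$ when every agent trades one item and the order is uniformly random. We ask how much of this guarantee is owed to the uniform order.

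We prove that the optimal worst-case ratio remains $2$ when the $N$ agents arrive at independent exponential times with \emph{arbitrary} known rates. The agents may trade arbitrary known quantities, and the trader and the prophet may be subject to any common storage capacity. Fixed thresholds lose a factor of $\Omega(\log N)$ in this setting. Our main tool is that the Moore--Shannon inequality for monotone Boolean functions, applied to the prophet's marginal value of inventory, survives averaging over such an order. The ratio $2$ is also attained when the price distribution is known only through $N-1$ samples.

For an unknown order fixed by an adversary, with unit quantities, unlimited storage and a known price distribution, we show that the optimal ratio is $\Theta(\log m/\log\log m)$. Here $m$ is the number of sellers, and the bound is independent of the number of buyers.
\end{abstract}

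\section{Introduction}

A prophet inequality \cite{KS,SC} bounds what a decision-maker loses by seeing random values one at a time instead of all at once. In the classical problem and in its matroid extension \cite{KW}, the set of feasible outcomes is fixed in advance. The arrival order affects what the decision-maker knows, but it has no effect on what the prophet can earn.

\paragraph{Prophet trading model.}
This changes in the \emph{prophet trading} model of Chen, Hu, Wang and Ye \cite{CHWY}. A trader with an empty warehouse meets $n$ buyers and $m$ sellers, each willing to trade one item at a price drawn independently from a common distribution. The trader maximizes its \emph{gain from trade} (GFT), that is, revenue minus cost. An item must be bought before it is sold, so the arrival order determines which outcomes are feasible. The prophet therefore has two advantages: it knows the prices, and it knows the feasible set.

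The first advantage alone can be worth a factor of $2$ \cite{CCD}. Chen et al.\ show that, for a uniformly random order, both together are worth no more. Their proof counts uniform interleavings of buyers and sellers, and their bound is symmetric in $n$ and $m$. It does not apply if sellers tend to come earlier than buyers, or if some agents are more eager than others. This suggests the question that we study: \emph{for which arrival processes does the factor $2$ survive, and how large can the ratio become for the others?}

\paragraph{Our contributions.}
Call an order \emph{memoryless} if the agents arrive at independent exponential times with known, possibly different, rates. This is the Plackett--Luce model. Equal rates give the uniform order, and every deterministic order is a limit of memoryless ones.

Our main result is that the ratio $2$ holds for every memoryless order (Theorem~\ref{thm:main}). It holds even if each agent trades an arbitrary known quantity and storage is limited. With arbitrary quantities, the result appears to be new even for the uniform order. The algorithm keeps an item when the current price is below the median of what that item would be worth to the prophet. Its thresholds change over time, and they must: any fixed threshold, as used in \cite{CHWY}, can lose a factor of $\Omega(\log N)$ with $N$ agents.

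The key step concerns the probability $h(q)$ that the prophet values an item above the top-$q$ quantile of the price distribution. We prove that
\[
 q(1-q)\,h'(q)\ge h(q)\,(1-h(q)).
\]
For one fixed order this is an instance of the inequality of Moore and Shannon \cite{MS}. That inequality is not preserved by mixtures, and it fails for general random orders. We show that it holds for all memoryless orders. It then implies that every decision of the trader earns at least as much as it loses against the prophet.

We next reduce the trader's information in two ways. If the price distribution is unknown, $N-1$ samples give the same ratio $2$, with no error term. In particular, this gives an optimal ratio for the sample-driven problem proposed in \cite{CHWY}. If instead the order is chosen by an adversary and the model of \cite{CHWY} is otherwise unchanged, the optimal ratio is $\Theta(\log m/\log\log m)$ for every $n$. Thus the symmetry between buyers and sellers disappears: the ratio is bounded with one seller and unbounded with one buyer. Table~\ref{tab:results} collects the results.

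\begin{table}[H]
\caption{Worst-case competitive ratios for i.i.d.\ prices. A unit market has one item per agent and unlimited storage.}\label{tab:results}
\centering\small
\begin{tabular}{lllll}
\hline
Order & Market & Distribution & Ratio & Reference\\
\hline
uniform & unit & known & $2$ (tight) & \cite{CHWY}\\
memoryless & general & known & $2$ (tight) & Theorem~\ref{thm:main}\\
memoryless & general & $N-1$ samples & $2$ (tight) & Theorem~\ref{thm:samples}\\
memoryless & unit & known & $\Omega(\log N)$ for fixed thresholds & Proposition~\ref{prop:fixed}\\
adversarial & unit & known & $\Theta(\log m/\log\log m)$ & Theorem~\ref{thm:adv}\\
\hline
\end{tabular}
\end{table}

\paragraph{Related work.}
Apart from \cite{CHWY}, the closest model is that of Correa et al.\ \cite{CCD}, in which the trader may both buy and sell at every price. With room for one item and i.i.d.\ prices, they obtain the optimal ratio $2$, also from a single sample. Later papers treat portfolios \cite{RCV,Sch}, initial capital \cite{ABLV}, and distinct buying and selling prices with larger storage \cite{AGWZ}. The guarantees in \cite{AGWZ} require initial inventory and requests that are independent over time. Giannakopoulos, Koutsoupias and Lazos \cite{GKL} consider adversarial sequences of buyers and sellers, but their objectives are posted-price profit and welfare.

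Our accounting combines several known ideas. Kleinberg and Weinberg \cite{KW} use the prophet's residual value as a potential. Following the most likely hindsight decision, and paying for the disagreements one step at a time, is the Bayes selector of Vera and Banerjee \cite{VB}. Closest in technique, Esfandiari and Hajiaghayi \cite{EH} obtain a $0.6767$ fraction of the optimum for matroids with i.i.d.\ nonnegative weights. They calibrate a quantile cutoff and verify it at every weight level using an inequality for product measures. Their matroid is known in advance. Our feasible set is random and hidden, which is why we need a new inequality.

For samples, we use the recycling idea of Correa, D\"utting, Fischer and Schewior \cite{CDFS}. Our adversarial lower bound adapts the observation of Hajiaghayi, Kleinberg and Sandholm \cite{HKS} that an unknown number of offers rules out a constant ratio; see also \cite{ABGMW}.

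\paragraph{Paper organization.}
Section~\ref{sec:pre} defines the model. Section~\ref{sec:main} proves the ratio $2$ for memoryless orders. Section~\ref{sec:less} treats unknown distributions and adversarial orders, and Section~\ref{sec:conclusion} lists open problems. The lower bounds and two technical lemmas are proved in the appendices.

\section{Preliminaries}\label{sec:pre}

A market has $N\ge2$ agents and a capacity $C\in\{1,2,\dots\}\cup\{\infty\}$. Agent $i$ has an integer \emph{demand} $d_i\ge0$ and an integer \emph{supply} $s_i\ge0$, and both may be positive. The trader knows these data. On arrival, agent $i$ reveals its identity and its price $X_i$ per item. The trader then irrevocably chooses its net sale to $i$, an integer $y_i\in[-s_i,d_i]$. The inventory starts at $0$ and must stay in $[0,C]$. The GFT is $\sum_iX_iy_i$.

A \emph{unit market} has $C=\infty$, $n\ge1$ buyers with $(d_i,s_i)=(1,0)$, and $m\ge1$ sellers with $(d_i,s_i)=(0,1)$. This is the market of \cite{CHWY}. The market of \cite{CCD} has $d_i=s_i=C=1$.

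\paragraph{Prophet trading.}
The prophet obeys the same constraints, but knows the order and the prices. We write $\be[\opt]$ and $\be[\alg]$ for the expected GFTs of the prophet and the trader. An algorithm is \emph{$c$-competitive} if $\be[\opt]\le c\,\be[\alg]$ on every instance.

Prices are nonnegative, so we may assume that the prophet ends with no inventory: otherwise it can cancel one item of its last purchase. Our algorithms also end with no inventory. Our lower bounds do not assume this.

\paragraph{Arrival orders.}
In a memoryless order, agent $i$ has a known rate $\lambda_i>0$, and the agents arrive in the order of independent exponential clocks with these rates. For a set $R$ of agents, let $\sigma_R$ be their relative order, and write $R-i$ for $R\setminus\{i\}$. We use two standard properties.
\begin{itemize}
\item[(M1)] Deleting $i$ from $\sigma_R$ gives $\sigma_{R-i}$.
\item[(M2)] Agent $i$ is first in $\sigma_R$ with probability $\omega_i=\lambda_i/\sum_{j\in R}\lambda_j$. Conditional on this event, the rest of the order has the unconditional law of $\sigma_{R-i}$.
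\end{itemize}

\paragraph{Price distributions.}
The prices are i.i.d.\ copies of a nonnegative random variable $X$ with finite mean $\mu$, and they are independent of the order. To break ties, we give each price an independent tag $\xi$, uniform on $[0,1]$. The \emph{quantile} of a price $x$ is $U=\bp(X>x)+\xi\,\bp(X=x)$. Quantiles are uniform on $[0,1]$, and small quantiles correspond to high prices. For each $t$, the events $X>t$ and $U<\bp(X>t)$ agree almost surely. Two quantiles can be compared without knowing the distribution, by comparing first the prices and then the tags.

\paragraph{Competitive ratio lower bound.}
The following known result shows that our upper bounds of $2$ cannot be improved in the worst case.

\begin{theorem}[\cite{CCD}; Theorem 2.1 of \cite{CHWY}]\label{thm:known}
Consider one buyer and one seller in uniformly random order. For every $\epsilon\in(0,1/2)$ there is a price distribution on which every online algorithm has $\be[\alg]\le\be[\opt]/(2-2\epsilon)$.
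\end{theorem}

\section{Memoryless trading}\label{sec:main}

In this section the market is general and the order is memoryless. We first describe the value of one item to the prophet, and then turn this description into thresholds.

\subsection{The prophet}

For a set $R$ of agents, put $\kappa(R)=\min\{C,\sum_{i\in R}d_i\}$. An inventory $k\in[0,C]$ can be sold off to $R$ exactly when $k\le\kappa(R)$, whatever the order.

Fix an order $\sigma$ of $R$ and the prices. For $0\le k\le\kappa(R)$, let $W_\sigma(k)$ be the largest GFT obtainable from $R$ by starting with $k$ items and ending with none. The \emph{marginal value} of the $z$-th item is
\[
 \tau_\sigma(z)=W_\sigma(z)-W_\sigma(z-1)\qquad(1\le z\le\kappa(R)).
\]
We set $\tau_\sigma(z)=+\infty$ for $z\le0$ and $\tau_\sigma(z)=-\infty$ for $z>\kappa(R)$.

For $i\notin R$, let $i\sigma$ be the order in which $i$ is followed by $\sigma$. If $0\le k\le\kappa(R\cup\{i\})$, the admissible inventories after trading with $i$ form the nonempty interval with endpoints
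\begin{equation}\label{eq:range}
 k^-=\max\{0,k-d_i\},\qquad k^+=\min\{\kappa(R),k+s_i\}.
\end{equation}
Hence
\begin{equation}\label{eq:bellman}
 W_{i\sigma}(k)=\max_{k^-\le k'\le k^+}\bigl\{X_i(k-k')+W_\sigma(k')\bigr\}.
\end{equation}

\begin{lemma}\label{lem:marginal}
The marginal values are nonincreasing in $z$. For $1\le z\le C$,
\[
 \tau_{i\sigma}(z)=\operatorname{median}\{\tau_\sigma(z+s_i),\,X_i,\,\tau_\sigma(z-d_i)\}.
\]
In particular, every finite marginal value is one of the prices.
\end{lemma}
\begin{proof}
Monotonicity is clear for the empty order. Suppose that $\tau_\sigma$ is nonincreasing, and let $u$ be the number of $z\ge1$ with $\tau_\sigma(z)>X_i$. The function $W_\sigma(k')-X_ik'$ is concave and is maximized at $u$. So the point of $[k-d_i,k+s_i]$ nearest to $u$ attains the maximum in \eqref{eq:bellman}. For $1\le z\le\kappa(R\cup\{i\})$, comparing $k=z$ with $k=z-1$ gives
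\[
 \tau_{i\sigma}(z)=
 \begin{cases}
 \tau_\sigma(z+s_i)&\text{if }z+s_i\le u,\\
 X_i&\text{if }z-d_i\le u<z+s_i,\\
 \tau_\sigma(z-d_i)&\text{if }u<z-d_i.
 \end{cases}
\]
In each case this is the stated median. If $\kappa(R\cup\{i\})<z\le C$, then $z-d_i>\kappa(R)$ and both sides are $-\infty$. The formula shows that $\tau_{i\sigma}$ is nonincreasing, which completes the induction.
\end{proof}

Lemma~\ref{lem:marginal} can be read as a walk. Fix a level $t$, and call an agent \emph{high} if its price exceeds $t$ and \emph{low} otherwise. Start at $z$ and scan the agents in the order $\sigma$. Move by $-d_i$ at a high agent and by $+s_i$ at a low agent. Say that the walk \emph{succeeds} if it visits $(-\infty,0]$ without an earlier visit to $(C,\infty)$. By the lemma, $\tau_\sigma(z)>t$ exactly when the walk succeeds.

Let $h_{R,z}(q)$ be the probability of success when the order is $\sigma_R$ and each agent is high independently with probability $q$. This is a polynomial in $q$, and
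\begin{equation}\label{eq:tail}
 \bp\bigl(\tau_{\sigma_R}(z)>t\bigr)=h_{R,z}\bigl(\bp(X>t)\bigr).
\end{equation}
We have $h_{R,z}\equiv1$ for $z\le0$ and $h_{R,z}\equiv0$ for $z>\kappa(R)$. For the other values of $z$, property (M2) gives
\begin{equation}\label{eq:rec}
 h_{R,z}(q)=\sum_{i\in R}\omega_i\bigl(q\,h_{R-i,z-d_i}(q)+(1-q)\,h_{R-i,z+s_i}(q)\bigr).
\end{equation}
The next lemma is the core of the paper. Its proof is in Appendix~\ref{app:key}.

\begin{lemma}\label{lem:key}
For a memoryless order, every $h=h_{R,z}$ satisfies
\[
 q(1-q)\,h'(q)\ge h(q)\,(1-h(q))\qquad(0\le q\le1).
\]
\end{lemma}

The hypothesis on the order is needed. In a unit market, let a single buyer come before or after all $m$ sellers, each with probability $1/2$. For $z=1$ this gives $h(q)=(q+q^{m+1})/2$. At $q=1/2$, the two sides of the inequality tend to $1/8$ and $3/16$ as $m$ grows.

We record the consequences that we need. Let $1\le z\le\kappa(R)$ and $h=h_{R,z}$. The walk succeeds if all agents are high and fails if all are low, so
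\begin{equation}\label{eq:ends}
 q^{|R|}\le h(q)\le1-(1-q)^{|R|}.
\end{equation}
By Lemma~\ref{lem:key}, the function $\log\frac{h(q)}{1-h(q)}-\log\frac q{1-q}$ is nondecreasing on $(0,1)$. Hence there is a unique \emph{median quantile} $p=p_{R,z}\in(0,1)$ with $h(p)=1/2$. Comparing the values of this function at $q$ and at $p$ yields
\begin{equation}\label{eq:compare}
 (q-p)(1-h(q))\le(q-p)\,\ell_p(q),\qquad\text{where }\ \ell_p(q)=\frac{p(1-q)}{p(1-q)+q(1-p)}.
\end{equation}

\subsection{The threshold algorithm}

At each arrival, the items numbered $k^-+1,\dots,k^+$ are optional. Algorithm~\ref{alg:main} decides separately for each of them whether to \emph{release} it, that is, to sell it or to decline to buy it.

\begin{algorithm}[ht]
\caption{\sc Median trading}\label{alg:main}
$R\leftarrow\{1,\dots,N\}$, $k\leftarrow0$\;
\For{\em each arriving agent $i$, with price quantile $U$}{
 $R\leftarrow R-i$, and compute $k^-,k^+$ by \eqref{eq:range}\;
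 \For{$z=k^-+1$ \KwTo $k^+$}{
  $P_z\leftarrow p_{R,z}$\;
  $I_z\leftarrow\bo\{U<P_z\}$\;
 }
 $k'\leftarrow k^+-\sum_zI_z$\;
 make the net sale $k-k'$ to agent $i$, and set $k\leftarrow k'$\;
}
\end{algorithm}

The algorithm maintains $k\le\kappa(R)$, so it is feasible and ends with no inventory. In the market of \cite{CCD} we have $h_{R,1}(q)=q$ for nonempty $R$, and we recover their rule of trading at the median price.

With Section~\ref{sec:samples} in mind, we analyze random cutoffs as well. Call a random variable $P\in[0,1]$ \emph{safe for $h$} if
\begin{equation}\label{eq:safe}
 2\,\be(P-q)^++(q-\be P)(1-h(q))\le(1-q)\,\be P\qquad\text{for all }q\in[0,1].
\end{equation}

\begin{lemma}\label{lem:median}
Let $h$ and $p\in(0,1)$ satisfy \eqref{eq:compare}. If $\be P=p$ and
\begin{equation}\label{eq:suff}
 \be(P-q)^+\le p(1-q)\,\ell_p(q)\qquad\text{for all }q\in[0,1],
\end{equation}
then $P$ is safe for $h$. In particular, the constant $p$ is safe for $h$.
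\end{lemma}
\begin{proof}
Put $\alpha=p(1-q)$ and $\beta=q(1-p)$, so that $q-p=\beta-\alpha$. The left side of \eqref{eq:safe} is at most
\[
 \frac{2\alpha^2}{\alpha+\beta}+\frac{(\beta-\alpha)\alpha}{\alpha+\beta}=\alpha,
\]
which is the right side. The constant $p$ satisfies \eqref{eq:suff} because $(\alpha-\beta)(\alpha+\beta)\le\alpha^2$.
\end{proof}

The next lemma says that, with a safe cutoff, the loss against the hindsight decision is at most the gain over trading at the mean price.

\begin{lemma}\label{lem:one}
Let $1\le z\le\kappa(R)$ and $\tau=\tau_{\sigma_R}(z)$. Let $X$ be a price with quantile $U$, and let $P$ be safe for $h_{R,z}$. Suppose that $(X,U)$, $P$ and $\tau$ are independent. Then $I=\bo\{U<P\}$ satisfies
\[
 \be\bigl[\max\{X,\tau\}-XI-\tau(1-I)\bigr]\le\be[(X-\mu)I].
\]
\end{lemma}
\begin{proof}
For $t\ge0$, write $q=\bp(X>t)$, $h=h_{R,z}(q)$, $\bar p=\be P$ and $A=\be(P-q)^+$. By \eqref{eq:tail} and independence,
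\[
 \bp(XI>t)=\bar p-A,\qquad \bp(\tau(1-I)>t)=h(1-\bar p),\qquad \bp(\max\{X,\tau\}>t)=q+h-qh.
\]
Integrating over $t$, the left and right sides of the claim become
\[
 \int_0^\infty\bigl(A+(q-\bar p)(1-h)\bigr)\,dt\qquad\text{and}\qquad\int_0^\infty\bigl(\bar p(1-q)-A\bigr)\,dt.
\]
By \eqref{eq:safe}, the first integrand is at most the second.
\end{proof}

By the \emph{history} at an arrival we mean the identities seen so far, including the current one, together with the earlier net sales.

\begin{lemma}\label{lem:sum}
Run Algorithm~\ref{alg:main} with possibly random cutoffs $P_z$. Suppose that, conditional on the history, each $P_z$ is safe for $h_{R,z}$, and the vector $(P_z)_z$ is independent of the current tagged price, the future prices and the future order taken together. Then $\be[\opt]\le2\,\be[\alg]$.
\end{lemma}
\begin{proof}
Define the potential $V(R,k)=\be[W_{\sigma_R}(k)]-\mu k$. Its initial value is $\be[\opt]$ and its final value is $0$.

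Condition on the history when agent $i$ arrives, with inventory $k$ and with $R$ the set of later agents. By (M2), the order $\sigma$ of $R$ has the law of $\sigma_R$. All sums below run over $k^-<z\le k^+$. Since $\tau_\sigma$ is nonincreasing, \eqref{eq:bellman} gives
\[
 W_{i\sigma}(k)=X_i(k-k^+)+W_\sigma(k^-)+\sum_z\max\{X_i,\tau_\sigma(z)\}.
\]
For the same reason, the first $k'-k^-$ of these marginal values have the largest sum among all choices of $k'-k^-$ of them. So the algorithm's new inventory $k'$ satisfies
\[
 X_i(k-k')+W_\sigma(k')\ge X_i(k-k^+)+W_\sigma(k^-)+\sum_z\bigl(X_iI_z+\tau_\sigma(z)(1-I_z)\bigr).
\]
Let $y_i=k-k'=k-k^++\sum_zI_z$. Subtracting the two displays and applying Lemma~\ref{lem:one}, we get
\[
 \be\bigl[W_{i\sigma}(k)-X_iy_i-W_\sigma(k')\bigr]\le\sum_z\be[(X_i-\mu)I_z]=\be[(X_i-\mu)y_i].
\]
The equality holds because $k-k^+$ is determined by the history. As $k'$ is independent of $\sigma$ and of the future prices, this rearranges to
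\[
 \be[W_{i\sigma}(k)]-\mu k-\be[V(R,k')]\le2\,\be[(X_i-\mu)y_i].
\]
Now average over the identity of the arriving agent. By (M2), the first two terms average to the potential just before the arrival. Summing over all arrivals gives $\be[\opt]\le2\,\be\sum_i(X_i-\mu)y_i$. The right side is $2\,\be[\alg]$, because $\sum_iy_i=0$.
\end{proof}

\begin{theorem}\label{thm:main}
For i.i.d.\ prices from a known distribution, Algorithm~\ref{alg:main} is $2$-competitive for all demands, supplies and capacities and every memoryless order.
\end{theorem}
\begin{proof}
Given the history, the cutoffs $p_{R,z}$ are constants. They are safe by \eqref{eq:compare} and Lemma~\ref{lem:median}, so Lemma~\ref{lem:sum} applies.
\end{proof}

A \emph{fixed-threshold algorithm} chooses a number $T$ at the start, possibly at random, and learns about each price only whether it exceeds $T$. It may manage its inventory in any way. The general algorithm of \cite{CHWY} is of this kind. The following result, proved in Appendix~\ref{app:lower}, shows that no such algorithm can give Theorem~\ref{thm:main}.

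\begin{proposition}\label{prop:fixed}
There are unit markets with memoryless orders and arbitrarily large $N$ on which every fixed-threshold algorithm has $\be[\alg]\le O(1/\log N)\cdot\be[\opt]$.
\end{proposition}

\section{Trading with less information}\label{sec:less}

Algorithm~\ref{alg:main} uses the law of the prices and the law of the order. Section~\ref{sec:samples} replaces the first by samples, and Section~\ref{sec:adv} removes the second.

\subsection{Unknown distribution}\label{sec:samples}

The median quantiles do not depend on the price distribution, but the trader can no longer compute the quantile of the current price. We therefore use the quantile of a sample as a random cutoff. The next lemma, proved in Appendix~\ref{app:samples}, shows that this can be done safely.

\begin{lemma}\label{lem:samples}
Let $1\le z\le\kappa(R)$ and $M\ge|R|$, and let $Z_1,\dots,Z_M$ be i.i.d.\ uniform on $[0,1]$. There is an independent random index $J\in\{1,\dots,M\}$, whose law depends only on $p=p_{R,z}$ and $M$, such that
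\[
 P=\begin{cases}\min\{Z_1,\dots,Z_J\}&\text{if }p\le1/2,\\ \max\{Z_1,\dots,Z_J\}&\text{if }p>1/2\end{cases}
\]
is safe for $h_{R,z}$.
\end{lemma}

\begin{theorem}\label{thm:samples}
For all demands, supplies and capacities and every memoryless order, there is a $2$-competitive randomized algorithm that knows the price distribution only through $N-1$ independent samples.
\end{theorem}
\begin{proof}
Keep a list of $M=N-1$ tagged prices, initially the samples. Run Algorithm~\ref{alg:main} with the cutoffs of Lemma~\ref{lem:samples}, where $Z_1,\dots,Z_M$ are the quantiles of the list. Each test $U<P_z$ only compares tagged prices. After each decision, refresh the list as in \cite{CDFS}: append the current tagged price, shuffle the $N$ entries uniformly, and delete the last one.

We claim that, at every arrival, the quantiles of the list are i.i.d.\ uniform and independent of the earlier net sales, the arrival order and the unseen prices. This holds at the start. Suppose that it holds at some arrival, and condition on the order and the earlier net sales. The list and the current price then provide $N$ i.i.d.\ uniform quantiles. The current net sale depends only on their ranking and on fresh coins. The ranking is independent of the sorted values, and a uniform shuffle of the sorted values is again an i.i.d.\ sequence. So the claim holds at the next arrival.

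By the claim and Lemma~\ref{lem:samples}, the hypotheses of Lemma~\ref{lem:sum} are satisfied.
\end{proof}

For general rates, $o(N)$ samples do not suffice. Take a unit market with one seller, whose rate makes it first with probability $10/11$. Let $D=\be[\max_iX_i]-\mu$. The prophet earns $D$ when the seller is first, and nobody earns more than $D$ in any order. So a $2$-competitive trader earns at least $0.4D$ conditional on the seller being first. The price of the item's final owner then has expectation at least $0.4D+\mu\ge0.4\,\be[\max_iX_i]$, where an unsold item counts as $0$. This defines a stopping rule for $N$ i.i.d.\ values. However, with $o(N)$ samples from an unknown distribution, no stopping rule guarantees more than a $1/e+o(1)$ fraction of the expected maximum \cite{CDFS}.

\subsection{Adversarial order}\label{sec:adv}

We now consider unit markets. The trader knows $n$, $m$ and the price distribution. An adversary fixes the order without seeing the prices or the trader's coins, and the trader learns the order only as it unfolds.

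\begin{theorem}\label{thm:adv}
For unit markets in adversarial order, the optimal competitive ratio of randomized algorithms is $\Theta(\log m/\log\log m)$ as $m\to\infty$, uniformly in $n\ge1$. More precisely:
\begin{itemize}
\item[(a)] If $L\ge2$ is an integer with $L^L>m$, there is a $120L$-competitive algorithm.
\item[(b)] If $K\ge2$ is an integer with $K^{2K}\le m$, no algorithm has a ratio below $2K/25$. This holds even for a known distribution over orders in which only the position of one buyer among the other agents is random.
\end{itemize}
\end{theorem}

Part (b) is proved in Appendix~\ref{app:lower}. For part (a), we measure both sides of a trade against the mean price. For $x\ge0$, let
\[
 G_+(x)=\be\bigl[(X-\mu)^+\bo\{U<x\}\bigr],\qquad G_-(x)=\be\bigl[(\mu-X)^+\bo\{U>1-x\}\bigr].
\]
Both functions are concave and nondecreasing, vanish at $0$, and equal $\nu=\be(X-\mu)^+$ for $x\ge1$. We may assume $\nu>0$, since otherwise prices are constant and $\be[\opt]=0$. By concavity, $rG_\pm(k/r)$ is nondecreasing in $r$; we define it to be $0$ at $r=0$.

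Suppose that at most $k$ out of $r$ given agents are selected, with full knowledge of the prices. An agent selected with probability $x$ contributes at most $G_+(x)$ to the expected sum of the selected values $X_i-\mu$. The same holds for $G_-$ and $\mu-X_i$. By Jensen's inequality,
\begin{equation}\label{eq:exante}
 \be\sum_{i\text{ selected}}(X_i-\mu)\le rG_+(k/r),\qquad \be\sum_{i\text{ selected}}(\mu-X_i)\le rG_-(k/r).
\end{equation}

The trader always knows how many buyers remain, but not how many sellers will come before them. The factor $L$ arises only from this uncertainty.

\begin{lemma}\label{lem:horizon}
For every integer $k\ge1$, there is an online rule that buys at most $k$ items from a stream of sellers and has the following property. For every $r\le m$, its purchases from the first $r$ sellers satisfy
\[
 \be\sum_{i\text{ bought}}(\mu-X_i)\ge\frac{rG_-(k/r)}{4L}.
\]
\end{lemma}
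\begin{proof}
Let $\Phi(t)=tG_-(k/t)$ and $\Delta_t=\Phi(t)-\Phi(t-1)$. Since $\Phi$ is nondecreasing and $\Phi(t)/t$ is nonincreasing, we have $0\le\Delta_t\le\Phi(t)/t$. For $1\le j\le L$ and $L^{j-1}\le t<L^j$, set
\[
 a_t=\frac{k\,\Delta_t}{L\,\Phi(L^j)}.
\]
The $a_t$ in each of these $L$ ranges sum to at most $k/L$, so $\sum_ta_t\le k$. Also $a_t\le k/(Lt)\le k/L^j$. Concavity therefore gives $G_-(a_t)\ge a_t\Phi(L^j)/k=\Delta_t/L$.

Call the $t$-th seller \emph{attractive} if its price is below $\mu$ and its quantile exceeds $1-a_t/2$. Buy from the first $k$ attractive sellers. By Markov's inequality, fewer than $k$ items have been bought before seller $t$ with probability at least $1/2$. This event is independent of that seller's tagged price. So the expected sum is at least $\frac12\sum_{t\le r}G_-(a_t/2)\ge\Phi(r)/(4L)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adv}(a)]
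For each agent, count the buyers that have not arrived before it, including itself if it is a buyer. The agent belongs to \emph{epoch} $j\ge0$ if this count lies in $[2^j,2^{j+1})$. Sellers with count $0$ are useless. The epochs occur in decreasing order of $j$, and the trader always knows the current one. Every epoch except possibly the earliest has exactly $2^j$ buyers. Let $m_j$ be the number of sellers in epoch $j$.

Match each purchase of the prophet with a later sale, and write the gain of a pair as $(X_{\rm buyer}-\mu)+(\mu-X_{\rm seller})$. The sellers of epoch $j$ can only be matched within the last $2^{j+1}$ buyers. By \eqref{eq:exante},
\[
 \be[\opt]\le\sum_j(B_j+S_j),\qquad B_j=2^{j+1}G_+\Bigl(\frac{m_j}{2^{j+1}}\Bigr),\qquad S_j=m_jG_-\Bigl(\frac{2^{j+1}}{m_j}\Bigr).
\]
If $m_j\ge1$, then $S_j\ge\nu$ and $B_j\le2^{j+1}\nu$. Hence $B_0\le2S_0$ and $B_1\le4S_1$, and
\begin{equation}\label{eq:split}
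 \be[\opt]\le3S_0+5\sum_{j\ge1}S_j+\sum_{j\ge2}B_j.
\end{equation}
We cover the three terms by three traders, with expected GFTs $A_0,A_1,A_2$. A trade that is made regardless of the current price takes place at expected price $\mu$.

The first trader applies Lemma~\ref{lem:horizon} with $k=1$ in epoch $0$, and sells any purchase to the last buyer. By concavity, $A_0\ge S_0/(8L)$.

The second trader applies Lemma~\ref{lem:horizon} with $k=2^{j-1}$ in every epoch $j\ge1$. It sells these items to the first buyers of epoch $j-1$, regardless of price. By concavity, $A_1\ge\sum_{j\ge1}S_j/(16L)$.

The third trader buys from the first $k=\min\{m_j,2^{j-2}\}$ sellers of every epoch $j\ge2$, regardless of price. If $k\ge1$, it forms $k$ disjoint groups of size $g=\lfloor r/k\rfloor\ge2$ among the $r=2^{j-1}$ buyer positions of epoch $j-1$. In each group it sells one item, to the first buyer with price above $\mu$ and quantile below $1/g$. If none of the first $g-1$ buyers qualifies, it sells to the last one. The expected gain of a group is at least
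\[
 \sum_{t=1}^{g-1}\Bigl(1-\frac{t-1}g\Bigr)G_+(1/g)=\frac{(g-1)(g+2)}{2g}\,G_+(1/g)\ge\frac g2\,G_+(1/g).
\]
Since $r/2\le kg\le r$, the $k$ groups earn at least $\frac r4G_+(k/r)$. Either $k=m_j$, or $k/r=1/2$ and $G_+(k/r)\ge\nu/2$. In both cases $G_+(k/r)\ge\frac12G_+(m_j/2^{j+1})$. Thus $A_2\ge\sum_{j\ge2}B_j/32$.

Now \eqref{eq:split} gives $\be[\opt]\le24L\,A_0+80L\,A_1+32A_2$. Choose one of the traders with probabilities proportional to these coefficients. The resulting ratio is at most $104L+32\le120L$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

With i.i.d.\ prices, the factor $2$ in prophet trading needs neither a uniform order nor unit quantities. It holds for every memoryless order with known rates, and $N-1$ samples can replace the price distribution. Some assumption on the order is necessary, since the ratio for unit markets in adversarial order is $\Theta(\log m/\log\log m)$.

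We leave three questions open. First, the recursion \eqref{eq:rec} has polynomially many states when there is a bounded number of agent types $(d_i,s_i,\lambda_i)$ and the quantities are polynomially bounded. We do not know whether the exact ratio $2$ can always be attained in polynomial time. Second, our adversarial upper bound uses unit quantities and unlimited storage, and we have not determined the ratio for general markets. Third, our lower bound on samples uses unequal rates, so far fewer samples may suffice for the uniform order.

\appendix

\section{Lower bound proofs}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
Let $\bp(X>t)=t^{-2}$ for $t\ge1$, so that $\mu=2$. We first consider a deterministic order with blocks $j=1,\dots,H$. Block $j$ consists of $2^j$ sellers followed by $2^{2H-j}$ buyers. Thus $N\le2\cdot4^H$, and there are fewer than $2^{H+1}$ sellers.

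The maximum of $r$ prices is at least $\sqrt r$ with probability at least $1/2$. The prophet can assign $4^{H-j}$ buyers of block $j$ to each seller of that block, buy every item, and sell it to the best assigned buyer. Hence
\[
 \be[\opt]\ge\sum_{j=1}^H2^j\bigl(2^{H-j-1}-2\bigr)\ge(H/2-4)\,2^H.
\]

Now condition on the threshold $T$ of a fixed-threshold algorithm. Let $p=\bp(X>T)$ and $u=2^H\sqrt p$. Given everything that the algorithm observes, a price above $T$ has mean $2/\sqrt p$, and any other price has mean at most $2$. The expected number of sales above $T$ is at most
\[
 \sum_{j=1}^H\min\{2^{j+1},\,u^22^{-j}\}\le4u+2u,
\]
where we split the sum according to whether $2^j\le u$. So the expected revenue, and hence $\be[\alg]$, is at most $6u\cdot2/\sqrt p+2\cdot2^{H+1}=16\cdot2^H$.

Finally, give the $i$-th agent of this order the rate $\epsilon^i$. As $\epsilon\to0$, the memoryless order equals the deterministic one with probability tending to $1$. In every other order the expected GFT is at most $2N$. For small $\epsilon$, the ratio is therefore $\Omega(H)=\Omega(\log N)$.
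\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adv}(b)]
Let $X=2K^K-Y$, where $Y\in\{0,K,K^2,\dots,K^K\}$ and $\bp(Y\ge K^j)=K^{-2j}$ for $1\le j\le K$. For every integer $i\ge0$,
\begin{equation}\label{eq:Ytail}
 \be\bigl[Y\bo\{Y>K^i\}\bigr]\le\sum_{l>i}K^{-l}\le2K^{-i-1}.
\end{equation}
For $1\le j\le K$, the order $\sigma^j$ lists $n-1$ buyers, then sellers $1,\dots,K^{2j}$, then the last buyer, and then the other sellers.

In $\sigma^j$, one of the first $K^{2j}$ sellers has $Y\ge K^j$ with probability at least $1-1/e$. Independently, the last buyer has $Y=0$ with probability at least $3/4$. So the prophet earns at least $\frac25K^j$ in expectation.

Fix an algorithm. Let $\theta$ be the first seller from whom it buys in the order $\sigma^K$, with $\theta=\infty$ if there is none. With the same prices and coins, its run on $\sigma^j$ agrees with this run through seller $K^{2j}$. At most one item can be sold, and all prices lie in $[K^K,2K^K]$. Hence two or more purchases give GFT at most $0$, and the GFT on $\sigma^j$ is at most $Y_\theta\bo\{\theta\le K^{2j}\}$.

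Let $\pi_j=\bp(K^{2j-2}<\theta\le K^{2j})$, so that $\sum_j\pi_j\le1$. By \eqref{eq:Ytail},
\begin{align*}
 \be\bigl[Y_\theta\bo\{\theta\le K^{2j-2}\}\bigr]&\le K^{j-1}+K^{2j-2}\cdot2K^{-j}\le2K^{j-1},\\
 \be\bigl[Y_\theta\bo\{K^{2j-2}<\theta\le K^{2j}\}\bigr]&\le\pi_jK^j+K^{2j}\cdot2K^{-j-1}.
\end{align*}
Thus the algorithm earns at most $K^j(\pi_j+4/K)$ on $\sigma^j$. Choose $\sigma^j$ with probability $cK^{-j}$, where $c$ is the normalizing constant. Then $\be[\alg]\le5c$ and $\be[\opt]\ge2cK/5$.
\end{proof}

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}

The recursion \eqref{eq:rec} averages over the identity of the next agent, and averaging can destroy the Moore--Shannon inequality. What prevents this is the following lemma. Whoever arrives next, a high price cannot lower the probability of success, and a low price cannot raise it.

\begin{lemma}\label{lem:sandwich}
For every $i\in R$, every integer $z$ and every $q\in[0,1]$,
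\[
 h_{R-i,z+s_i}(q)\le h_{R,z}(q)\le h_{R-i,z-d_i}(q).
\]
\end{lemma}
\begin{proof}
Draw $\sigma_R$ and the set of high agents, and run three walks through all of $\sigma_R$ without stopping. The middle walk starts at $z$. The lower and upper walks start at $z-d_i$ and $z+s_i$, and they do not move at agent $i$. The step of the middle walk at $i$ is $-d_i$ or $s_i$, and all other steps are common. So the walks stay in weak order at all times.

If a walk succeeds, then so does every walk that stays weakly below it. By (M1), the success probabilities of the upper, middle and lower walks are the three terms in the statement.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
We use induction on $|R|$, for all integers $z$ at once. If $z\le0$ or $z>\kappa(R)$, then $h$ is constantly $1$ or $0$ and the claim is trivial. This covers $R=\emptyset$.

Otherwise, write $\bar q=1-q$, and for $i\in R$ put
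\[
 a_i=h_{R-i,z-d_i},\qquad c_i=h_{R-i,z+s_i},\qquad\delta_i=a_i-c_i,\qquad f_i=qa_i+\bar qc_i.
\]
These are functions of $q$, and \eqref{eq:rec} reads $h=\sum_i\omega_if_i$. We have $f_i'=\delta_i+qa_i'+\bar qc_i'$. The induction hypothesis for $a_i$ and $c_i$ gives
\begin{equation}\label{eq:step}
 q\bar q\,f_i'\ge q\bar q\,\delta_i+qa_i(1-a_i)+\bar qc_i(1-c_i)=f_i(1-f_i)+q\bar q\,\delta_i(1-\delta_i),
\end{equation}
where we used $qa_i^2+\bar qc_i^2=f_i^2+q\bar q\,\delta_i^2$.

We bound the last term from below. By Lemma~\ref{lem:sandwich} we have $c_i\le h\le a_i$, and so
\[
 -\bar q\,\delta_i\le f_i-h\le q\,\delta_i.
\]
Moreover, $f_i-q=c_i-q(1-\delta_i)$ and $0\le c_i\le1-\delta_i$, and so
\[
 -q(1-\delta_i)\le f_i-q\le\bar q(1-\delta_i).
\]
The product of the two upper bounds and the product of the two lower bounds are both $q\bar q\,\delta_i(1-\delta_i)$. If $f_i-h$ and $f_i-q$ have opposite signs, their product is negative. In all cases,
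\[
 (f_i-h)(f_i-q)\le q\bar q\,\delta_i(1-\delta_i).
\]
Substituting this into \eqref{eq:step} cancels the term that is quadratic in $f_i$:
\[
 q\bar q\,f_i'\ge f_i(1-f_i)+(f_i-h)(f_i-q)=f_i(1-h-q)+hq.
\]
The weights $\omega_i$ do not depend on $q$. Averaging with them gives
\[
 q\bar q\,h'\ge h(1-h-q)+hq=h(1-h).\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:samples}}\label{app:samples}

\begin{proof}
Write $h=h_{R,z}$. We use only \eqref{eq:compare} and the bounds $q^M\le h(q)\le1-(1-q)^M$, which follow from \eqref{eq:ends}. Note that
\[
 \be\bigl(\min\{Z_1,\dots,Z_j\}-q\bigr)^+=\frac{(1-q)^{j+1}}{j+1}.
\]

\emph{Case 1: $1/(M+1)\le p\le1/2$.} Write $1/p=j+1+w$ with an integer $j\ge1$ and $w\in[0,1)$. Let $J=j$ with probability $(j+1)p(1-w)$, and let $J=j+1$ with probability $(j+2)pw$. These probabilities sum to $p(j+1+w)=1$. Also $J\le M$, because $j+w\le M$. We obtain
\[
 \be(P-q)^+=p(1-q)^2\cdot(1-q)^{j-1}(1-wq).
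\]
Setting $q=0$ shows that $\be P=p$. Since $j-1+w=1/p-2\ge0$,
\[
 (1-q)^{j-1}(1-wq)\le e^{-(1/p-2)q}\le\frac1{1+(1/p-2)q}=\frac p{p(1-q)+q(1-p)}.
\]
This is \eqref{eq:suff}, so $P$ is safe by Lemma~\ref{lem:median}.

\emph{Case 2: $p<\bar p$, where $\bar p=1/(M+1)$.} Take $J=M$, so that $\be P=\bar p$. By the computation in Case 1, $P$ satisfies \eqref{eq:suff} with $\bar p$ in place of $p$.

For $q\ge\bar p$, we have $1-h(q)\le\ell_p(q)\le\ell_{\bar p}(q)$. So \eqref{eq:compare} holds at $q$ with $\bar p$ in place of $p$. The proof of Lemma~\ref{lem:median} treats each $q$ separately, and it gives \eqref{eq:safe} at $q$.

For $q<\bar p$, we use $1-h(q)\ge(1-q)^M$. The left side of \eqref{eq:safe} is then at most
\[
 2\bar p(1-q)^{M+1}+(q-\bar p)(1-q)^M=\bar p(1-q)^M\bigl(1+(M-1)q\bigr)\le\bar p(1-q).
\]

\emph{Case 3: $p>1/2$.} The function $h^*(q)=1-h(1-q)$ satisfies the same bounds as $h$, and it satisfies \eqref{eq:compare} with $1-p$ in place of $p$. Apply the previous cases to the uniform variables $1-Z_j$. This gives an index $J$ such that $1-P$ is safe for $h^*$, where $P=\max\{Z_1,\dots,Z_J\}$. At the point $1-q$, this says
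\[
 2\,\be(q-P)^++(\be P-q)\,h(q)\le q(1-\be P).
\]
Substituting $\be(q-P)^+=\be(P-q)^++q-\be P$ turns this into \eqref{eq:safe}.
\end{proof}

\end{document}
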